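# Convex-constrained Lipschitz monotone equations with a linear oracle: an optimal framework and the price of feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the equation $F(x)=0$, $x\in C$, where $F$ is monotone and $L$-Lipschitz on $\mathbb R^n$, and $C$ is a compact convex set of diameter at most $D$ that contains a zero of $F$. The set is accessed by linear minimization, and $F$ may be evaluated only within distance $\rho$ of it. For $\delta:=\epsilon/L\le10^{-4}D$, we determine, up to absolute constants, the dimension-free number of linear minimizations needed to find $x\in C$ with $\|F(x)\|\le\epsilon$. This number is
$$\frac{D^2}{\delta^2}+\frac{D^2}{\rho^2}\ln\frac D\delta .$$
For $1/L$-cocoercive $F$ it is $\min\{D^2/\delta^2+D^2/(\delta\rho),\,D^4/\delta^4\}$. The lower bounds hold in high dimension, even for randomized methods with unlimited evaluations of $F$. The main upper bounds come from a deterministic framework that uses one linear minimization and two evaluations per iteration.

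**Keywords:** Monotone nonlinear equations; conditional gradient method; approximate projection; oracle complexity; lower bounds.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and $L$-Lipschitz, and let $C$ be a compact convex set of diameter at most $D$. Our subject is the problem
$$\text{find } x_*\in C \text{ with } F(x_*)=0, \tag{1}$$
which is assumed to be solvable. We seek $x\in C$ with $\|F(x)\|\le\epsilon$, and we write $\delta:=\epsilon/L$ throughout.

Most methods for (1) descend from the hyperplane scheme of Solodov and Svaiter [15] and project onto $C$ at every iteration. Gonçalves and Menezes [5] allowed approximate projections, computed by the conditional gradient (CondG) method [4], so that only linear subproblems over $C$ are required. They proved convergence for continuous $F$, but did not bound the number of subproblems. For Lipschitz $F$, the standard estimates give order $\epsilon^{-2}$ projections with order $\epsilon^{-2}$ subproblems each, hence order $\epsilon^{-4}$ in total.

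Linear oracles have also been studied for monotone variational inequalities. Juditsky and Nemirovski [10] bound the dual gap, and Chen and Mazumdar [2] obtain last-iterate rates with a smoothed oracle. Hough [8] proves convergence of the plain CondG iteration, and Harks [7] gives instance-dependent rates on polytopes under a coercivity condition. These results do not settle (1). For example, if $F$ is a planar rotation by a right angle and $C$ is a segment through the origin, then every point of $C$ solves the variational inequality, while only the origin solves (1).

The cost of (1) turns out to depend on where $F$ may be evaluated. In [5] the iterates are feasible, and a safeguard keeps each trial point within a multiple of the current residual from $C$. We therefore fix a radius $\rho\in[0,\infty]$ and allow evaluations only within distance $\rho$ of $C$. For $\delta\le10^{-4}D$, Theorem 9 gives the following optimal orders for the number of linear subproblems, in the worst case over all dimensions.

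| Operator | $\rho=\infty$ | $0<\rho<\infty$ | $\rho=0$ |
|---|---|---|---|
| monotone, $L$-Lipschitz | $\dfrac{D^2}{\delta^2}$ | $\dfrac{D^2}{\delta^2}+\dfrac{D^2}{\rho^2}\ln\dfrac D\delta$ | no finite bound |
| $1/L$-cocoercive | $\dfrac{D^2}{\delta^2}$ | $\min\Big\{\dfrac{D^2}{\delta^2}+\dfrac{D^2}{\delta\rho},\dfrac{D^4}{\delta^4}\Big\}$ | $\dfrac{D^4}{\delta^4}$ |

Thus the order $\epsilon^{-4}$ of approximate projections is optimal for cocoercive equations with feasible evaluations. A small margin around $C$ reduces it to $\epsilon^{-2}$, even for general Lipschitz monotone equations. For these, the margin that is necessary and sufficient has order $\delta\sqrt{\ln(D/\delta)}$.

The closest earlier results known to us concern other problems. Thekumparampil et al. [16] use infeasible evaluations to reach the optimal linear oracle complexity in nonsmooth convex minimization. Aggarwal [1], Sinha [14] and Weibel et al. [17] prove fourth-root lower bounds for online learning with a linear oracle. Their adversaries change the loss over time, whereas here one fixed Lipschitz operator must conceal the solution. Techniques taken from earlier work are credited where they are used.

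Section 2 fixes the oracle model and proves an auxiliary estimate. Section 3 states and analyzes the framework, and Section 4 derives the upper bounds. Section 5 proves the lower bounds and the main theorem. Section 6 contains closing comments.

## 2 Notation and preliminary results

The norm is Euclidean, and the symbols $O$, $\Omega$ and $\Theta$ hide only absolute constants. We call $F$ *cocoercive* if
$$\langle F(x)-F(y),x-y\rangle\ge\|F(x)-F(y)\|^2/L\qquad\forall\,x,y\in\mathbb R^n.$$
A *linear oracle* for $C$ is a map with $\mathrm{LO}(p)\in\arg\min_{v\in C}\langle p,v\rangle$. An *instance* consists of $F$ and $C$ as in (1), a linear oracle, and a point $x_0\in C$. When two points are being compared, $\Delta$ denotes the difference between the values of a quantity at those points.

**Definition 1.** A method receives $n,L,D,\epsilon,\rho$ and $x_0$. It evaluates $F$ and calls $\mathrm{LO}$ at adaptively chosen arguments, following measurable and possibly randomized rules. It is *$\rho$-local with budget $Q$* for a class of instances if, on every instance of the class:

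(i) almost surely, it evaluates $F$ only within distance $\rho$ of $C$, calls $\mathrm{LO}$ at most $Q$ times, and stops with an output $\bar x\in C$;

(ii) with probability at least $1/2$, $\|F(\bar x)\|\le\epsilon$.

We denote by $Q_{\rm mon}(\epsilon,\rho)$ the least budget that suffices in every dimension for all instances. The corresponding budget for cocoercive instances is $Q_{\rm coc}(\epsilon,\rho)$.

**Remark 1.** No span condition is imposed, and evaluations of $F$ are not charged. Both quantities are nonincreasing in $\rho$, and $Q_{\rm coc}\le Q_{\rm mon}$.

We need a property of the extragradient step [11]. Its counterpart for merely monotone maps is in [6].

**Lemma 1.** *Let $G$ be $\mu$-strongly monotone and $2^{-1/2}$-Lipschitz, with $\mu\le1/4$. If $\hat w=w-G(w)$ and $w^+=w-G(\hat w)$, then*
$$\|G(w^+)\|^2\le(1-\mu)\|G(w)\|^2,\qquad \|w^+-\hat w\|^2\le\tfrac12\|G(w)\|^2 .$$

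*Proof.* Let $g,\hat g,g^+$ be the values of $G$ at $w,\hat w,w^+$. Then $w^+-\hat w=g-\hat g$, which gives the second inequality. Since also $w^+-w=-\hat g$,
$$\begin{aligned}\|g^+\|^2-\|g\|^2&=2\langle g^+-g,\hat g\rangle+\|g^+-\hat g\|^2-\|g-\hat g\|^2\\&\le-2\mu\|\hat g\|^2-\tfrac12\|g-\hat g\|^2\le-\mu\|g\|^2.\qquad\square\end{aligned}$$

## 3 A framework with one linear subproblem per iteration

The framework maintains a feasible point $x$, a point $z$ at which $F$ is evaluated, and a vector $p$ that is passed to the oracle.

A parameter set $\pi=(\tau,\beta,\theta,\chi)$ is *admissible* if $0<\tau\le1/(4L)$, $0<\theta\le\beta\le1/16$, and one of the following holds:

- **(A1)** $\chi=0$ and $\theta=\beta$;
- **(A2)** $\chi=1$ and $\tau L\le\sqrt\beta$;
- **(A3)** $\chi=1$ and $F$ is cocoercive.

Given $\pi$, we associate with each triple $(x,z,p)\in C\times\mathbb R^n\times\mathbb R^n$ the vectors
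$$r=\tau F(z)-p+\beta(z-x),\qquad e=x-z-p+\chi\tau F(z), \tag{2}$$
and the nonnegative numbers
$$a=\frac{\|r\|^2+\beta\|e\|^2}{\theta^2D^2},\qquad b=\frac{\max_{v\in C}\langle p,x-v\rangle}{\beta D^2}. \tag{3}$$
A *schedule* is a sequence $\{\pi_j\}_{j\ge0}$ of admissible parameter sets such that $\beta_0=1/16$ and
$$\tau_{j+1}\le2\tau_j,\qquad \frac{\beta_j}4\le\beta_{j+1}\le\beta_j,\qquad \theta_{j+1}\ge\frac{\theta_j}4,\qquad \theta_j=\beta_j\ \text{ if }\chi_{j+1}=0. \tag{4}$$

**Framework 1.**

**Step 0.** Take a schedule and $x_0\in C$. Set $M=10^6$, $z_0=x_0$, $p_0=\tau_0F(x_0)$ and $k=j=0$.

**Step 1.** With $\pi=\pi_j$, let $r_k,e_k,a_k$ be the values of $r,e,a$ at $(x_k,z_k,p_k)$. Put $\hat z_k=z_k-r_k$, and let $\hat r_k,\hat e_k$ be the values of $r,e$ at $(x_k,\hat z_k,p_k+\beta e_k)$. Set
$$z_{k+1}=z_k-\hat r_k,\qquad p_{k+1}=p_k+\beta\hat e_k .$$

**Step 2.** Set $v_k=\mathrm{LO}(p_{k+1})$, $\alpha_k=\theta(1-a_k/M)$ and
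$$x_{k+1}=x_k+\alpha_k(v_k-x_k).$$

**Step 3.** If $a\le200$ and $b\le200$ at $(x_{k+1},z_{k+1},p_{k+1})$, multiply $p_{k+1}$ by $\tau_{j+1}/\tau_j$ and increase $j$ by one.

**Step 4.** Increase $k$ by one and return to Step 1.

The iterations that use $\pi_j$ form *stage $j$*.

**Remark 2.** (i) In Step 3, the maximum defining $b$ is attained at $v_k$. An iteration therefore costs one oracle call and two evaluations, at $\hat z_k$ and $z_{k+1}$.

(ii) Coupling a CondG step with a multiplier update is familiar from augmented Lagrangian methods [18]. Our analysis uses the passivity idea of Fox and Shamma [3]: growth of the gap $b$ caused by the motion of $p$ is offset by a loss of the energy $a$. The factor $1-a_k/M$ keeps that energy bounded at every iteration, and this controls the distance of every evaluation point from $C$.

We first show what bounds on $a$ and $b$ imply.

**Lemma 2.** *Let $\pi$ be admissible and $K\ge200$. If $a,b\le K$ at $(x,z,p)$, then*
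$$\|\tau F(z)\|\le2\sqrt{K\beta}\,D,\qquad \|x-z\|\le3\sqrt K\,\theta D/\sqrt\beta .$$

*Proof.* Put $A=\tau F(z)$, $s=x-z$ and $u=(e-r)/(1+\beta)$. By (2), (3) and the Cauchy–Schwarz inequality,
$$s=u+\frac{1-\chi}{1+\beta}A,\qquad \|u\|\le\frac{\sqrt K\,\theta D}{\sqrt\beta}\le\sqrt{K\beta}\,D. \tag{5}$$
As $\theta=\beta$ when $\chi=0$, the second assertion follows from the first.

Under (A2), we have $\|A\|\le\sqrt\beta\|z-x_*\|\le\sqrt\beta(D+\|u\|)\le2\sqrt{K\beta}D$.

Under (A1), monotonicity gives $\langle A,z-x_*\rangle\ge0$. Under (A3), cocoercivity gives $\langle A,z-x_*\rangle\ge4\|A\|^2$. In both cases (5) yields
$$\langle A,x-x_*\rangle\ge\tfrac{16}{17}\|A\|^2-\|A\|\|u\| .$$
On the other hand, $A=p+r+\beta s$ and $x_*\in C$, so
$$\langle A,x-x_*\rangle\le K\beta D^2+\sqrt K\beta D^2+\beta D(\|u\|+\|A\|).$$
Writing $\|A\|=t\sqrt\beta D$, we obtain
$$\tfrac{16}{17}t^2\le K+\tfrac54\sqrt K+t\big(\sqrt K+\tfrac14\big).$$
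If $t>2\sqrt K$, the right side is less than $\big(\frac34+\frac7{16\sqrt K}\big)t^2<\frac{16}{17}t^2$. Hence $t\le2\sqrt K$. $\square$

For $a<M$, define the potential
$$\Psi=b-\frac{\theta M}{2\beta}\ln\Big(1-\frac aM\Big)\ \ge\ b .$$

**Lemma 3.** *Suppose an iteration starts with $x_k\in C$ and $a_k<M$. Then $x_{k+1}\in C$. If the test in Step 3 fails, then $a_{k+1}<M$ and $\Psi$ decreases by at least $\theta$.*

*Proof.* We drop the index $k$, and mark with $+$ the quantities at the new triple before any change of parameters. Since $0<\alpha\le1/16$, we have $x^+\in C$. Put $E=\theta^2D^2a$ and $A=\tau F(z)$.

*Effect of Step 1.* With $x$ fixed, regard $G=(r,-\sqrt\beta e)$ as a function of $w=(z,p/\sqrt\beta)$. It is the sum of a constant, a linear map of norm $\sqrt{\beta(1+\beta)}$, and a $\tau L\sqrt{1+\beta}$-Lipschitz map. Its Lipschitz constant is thus at most $\sqrt{17}/8<2^{-1/2}$.

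Each of (A1)–(A3) implies $\chi\|\Delta A\|^2\le2\langle\Delta A,\Delta z\rangle+\beta\|\Delta z\|^2$. Therefore
$$\langle\Delta G,\Delta w\rangle=\beta\|\Delta z\|^2+\|\Delta p\|^2+\langle\Delta A,\Delta z\rangle-\chi\langle\Delta A,\Delta p\rangle\ge\frac\beta2\|\Delta w\|^2 .$$
Step 1 is the extragradient step for $G$. Let $\tilde r,\tilde e$ be the vectors (2) at $(x,z^+,p^+)$. Since $\|\Delta e\|\le\frac54\|\Delta z\|+\|\Delta p\|\le\sqrt2\|\Delta w\|$, Lemma 1 gives
$$\|\tilde r\|^2+\beta\|\tilde e\|^2\le(1-\beta/2)E,\qquad\|\tilde e-\hat e\|\le\sqrt E. \tag{6}$$

*Effect of Step 2.* Let $d=v-x$ and
$$\eta=\frac{\beta\langle\tilde e-\tilde r,d\rangle}{\theta D^2}.$$
By (6), $\eta^2\le\beta(1+\beta)a\le2\beta a$. We have $r^+=\tilde r-\alpha\beta d$ and $e^+=\tilde e+\alpha d$. Expanding the squares gives
$$a^+\le(1-\beta/2)a+(1-a/M)(2\eta+2\beta). \tag{7}$$
The choice of $v$ gives $\beta D^2b^+=(1-\alpha)\langle p^+,x-v\rangle$, and hence
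$$(1+\alpha)\beta D^2b^+\le\langle p^+,x-v\rangle\le\beta D^2b-\beta\langle\hat e,d\rangle .$$
By (6), $\|\hat e-(\tilde e-\tilde r)\|\le2\sqrt E$. Consequently,
$$b^+\le b-\alpha b^+-\frac\theta\beta\eta+2\theta\sqrt a. \tag{8}$$

*Change of the potential.* Set $\zeta=(2\eta+2\beta-\beta a/2)/M$. Then $|\zeta|\le1/2$, and (7) implies
$$1-a^+/M\ge(1-a/M)(1-\zeta)>0 .$$
Moreover,
$$M\zeta^2\le\frac3M\Big(8\beta a+4\beta^2+\frac{\beta^2a^2}4\Big)\le\frac{\beta a}8+\beta .$$
Using $-\ln(1-\zeta)\le\zeta+\zeta^2$, we find
$$-\frac M2\ln(1-\zeta)\le\eta+\frac32\beta-\frac3{16}\beta a .$$
Multiply this by $\theta/\beta$ and add (8). The terms in $\eta$ cancel, and $2\sqrt a\le a/16+16$ gives
$$\Psi^+\le\Psi-\theta\big[(1-a/M)b^++a/8-18\big].$$
If $a>160$, the bracket exceeds $1$. If $a\le160$, then (7) gives $a^+\le a+\sqrt a+1<200$. Failure of the test then means $b^+>200$, and the bracket again exceeds $1$. $\square$

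**Theorem 4.** *Let $c_0=4000$. For every schedule, Framework 1 generates $\{x_k\}\subset C$, and stage $j$ has at most $M/\theta_j$ iterations. Every iteration $k$ of stage $j$ satisfies*
$$\|F(x_k)\|\le c_0D\frac{\sqrt{\beta_j}}{\tau_j},\qquad \max\{\|z_k-x_k\|,\|\hat z_k-x_k\|\}\le c_0D\frac{\theta_j}{\sqrt{\beta_j}}. \tag{9}$$

*Proof.* We claim that each stage starts with $a\le M/2$ and $b\le1600$. Initially $r=0$, $e=-(1-\chi)p_0$ and $\|p_0\|\le D/4$, so $a\le1$ and $b\le4$.

Now consider a triple that passes the test in Step 3. Use primes for the quantities after the change of parameters, and put
$$\kappa=\tau'/\tau\le2,\qquad s=x-z,\qquad \nu=\sqrt{200}\,\theta D.$$
From (2),
$$r'=\kappa(r+\beta s)-\beta's,\qquad e'=s+\kappa(r+\beta s)-(1-\chi')\kappa\tau F(z).$$
We have $\|r\|\le\nu$, and Lemma 2 gives $\sqrt\beta\|s\|\le3\nu$. If $\chi'=0$, then $\theta=\beta$ by (4), and Lemma 2 also gives $\sqrt\beta\|\tau F(z)\|\le2\nu$. Hence $\|r'\|\le5\nu$ and $\sqrt{\beta'}\|e'\|\le8\nu$. By (4),
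$$a'\le89\cdot200\cdot16<M/2,\qquad b'\le8\cdot200,$$
which proves the claim.

Each stage thus starts with $\Psi\le1600+(M/2)\ln2\le M/2$. By Lemma 3, stage $j$ has at most $M/(2\theta_j)+1\le M/\theta_j$ iterations, and each of them starts with $a,b\le M$. Finally, (9) follows from Lemma 2 with $K=M$, together with
$$\|F(x_k)\|\le\|F(z_k)\|+L\|x_k-z_k\|,\qquad \|\hat z_k-z_k\|\le\sqrt M\theta_jD.\qquad\square$$

## 4 Some instances of Framework 1

Put $s_j=2^{-j-2}$ and $I=\lceil\log_2(c_0D/\delta)\rceil$, where $\delta\le D/2$. Given $\rho\in(0,\infty]$, let $J\ge0$ be the least integer with $s_J\le\rho/(c_0D)$, and set $\lambda=s_J$. Then $1/\lambda=O(1+D/\rho)$. By (9), a schedule with $\theta_j\le\lambda\sqrt{\beta_j}$ for all $j$ keeps every evaluation within distance $\rho$ of $C$.

Admissibility and (4) follow by inspection for the three schedules below.

**1) A method with a last-iterate rate.** Take $\pi_j=(1/(4L),s_j^2,s_j^2,0)$. If iteration $k$ belongs to stage $j$, then $k+1\le\sum_{i\le j}M/s_i^2\le2M/s_j^2$. By (9), for every $k\ge0$,
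$$\|F(x_k)\|=O\Big(\frac{LD}{\sqrt{k+1}}\Big),$$
and $z_k,\hat z_k$ lie within $O(D/\sqrt{k+1})$ of $x_k$. This schedule does not use $\epsilon$, and every cluster point of $\{x_k\}$ solves (1).

**2) A $\rho$-local method for monotone equations.** Take
$$\pi_j=\begin{cases}(s_j/L,\ s_j^2,\ \lambda s_j,\ 1),&0\le j\le J,\\ (2^{j-J}\lambda/L,\ \lambda^2,\ \lambda^2,\ 0),&J<j\le2J,\\ (1/(4L),\ s_{j-J}^2,\ s_{j-J}^2,\ 0),&j>2J.\end{cases}$$
The first line satisfies (A2), and the other two satisfy (A1). In all cases $\theta_j\le\lambda\sqrt{\beta_j}$.

For $j\ge J$ we have $\sqrt{\beta_j}/\tau_j=2^{J-j}L$ and $1/\theta_j=\max\{\lambda^{-2},s_{j-J}^{-2}\}$. By (9), the first iterate of stage $J+I$ has residual at most $\epsilon$. The number of earlier iterations is at most
$$M\sum_{j\le J}\frac1{\lambda s_j}+M\sum_{i=1}^{I}\big(\lambda^{-2}+s_i^{-2}\big)=O\big(I\lambda^{-2}+4^I\big).$$
Therefore
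$$Q_{\rm mon}(\epsilon,\rho)=O\Big(\frac{D^2}{\delta^2}+\frac{D^2}{\rho^2}\ln\frac D\delta\Big). \tag{10}$$

**3) A $\rho$-local method for cocoercive equations.** Take $\pi_j=(1/(4L),\,s_j^2,\,s_j\min\{s_j,\lambda\},\,1)$, which satisfies (A3). Here $\theta_j\le\lambda\sqrt{\beta_j}$ and $\sqrt{\beta_j}/\tau_j=2^{-j}L$. The first iterate of stage $I$ has residual at most $\epsilon$, and it is reached within $M\sum_{j<I}\big(s_j^{-2}+(\lambda s_j)^{-1}\big)$ iterations. Hence
$$Q_{\rm coc}(\epsilon,\rho)=O\Big(\frac{D^2}{\delta^2}+\frac{D^2}{\delta\rho}\Big). \tag{11}$$

For cocoercive equations with very small $\rho$, it is better to use the approximate projections of [5]. Given $x_k\in C$, put $y_k=x_k-F(x_k)/L$ and find $x_{k+1}\in C$ such that
$$\max_{v\in C}\langle x_{k+1}-y_k,x_{k+1}-v\rangle\le\delta^2/4 .$$
By [9, Theorem 2], among the first $T\ge2$ CondG iterates for $\min_{x\in C}\frac12\|x-y_k\|^2$ there is one at which this maximum is at most $27D^2/(4(T+2))$. So $x_{k+1}$ costs $O(D^2/\delta^2)$ oracle calls. Taking $v=x_*$ and using cocoercivity, we get
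$$\|x_{k+1}-x_*\|^2\le\|y_k-x_*\|^2+\frac{\delta^2}2\le\|x_k-x_*\|^2-\frac{\|F(x_k)\|^2}{L^2}+\frac{\delta^2}2 .$$
Hence $\|F(x_k)\|\le\epsilon$ for some $k\le2D^2/\delta^2$. All evaluations are feasible, and so
$$Q_{\rm coc}(\epsilon,0)=O(D^4/\delta^4). \tag{12}$$

## 5 Lower bounds

This section shows that (10)–(12) cannot be improved. Its auxiliary notation is independent of Sections 3 and 4.

### 5.1 A common construction

Let $R=D/4$. Fix integers $m,q\ge1$ and numbers $h_1,\dots,h_{m+1}\ge0$ with $\sum_i h_i^2\le R^2$. For a large integer $d$, write
$$\mathbb R^n=\mathbb R\times X\times W\times U,\qquad X=\mathbb R^d,\quad W=U=(\mathbb R^d)^m .$$
Points are written $x=(t,\xi,w,u)$ with $w=(w_1,\dots,w_m)$, and each factor is regarded as a subspace. Let $B_U$ be the ball of radius $R$ about the origin in $U$.

A *frame* consists of orthonormal vectors $g_1,\dots,g_{m+2}\in X$ and, for each $j\le m$, orthonormal vectors $f_{j,1},\dots,f_{j,q}$ in the $j$-th block of $W$. Put
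$$\bar\xi_j=\sum_{i\le j}h_ig_i,\qquad K_j=\operatorname{conv}\big(\{0\}\cup\{\bar\xi_i+Rf_{i,l}:i\le j,\ l\le q\}\big)+B_U .$$

The next lemma reduces a lower bound to the design of an operator. Its proof uses the random frame, the slight rescaling of vertices and the small ball of [17]. It also adapts the indistinguishable-sets argument of [1]. We need two alternative sets, because each must contain a zero of $F$.

**Lemma 5.** *Let $\rho\in(0,\infty]$. Suppose that, for all large $d$, each frame determines measurably a monotone $L$-Lipschitz map $F$ with the following properties.*

- **(H1)** *$F$ has a zero in $\bar\xi_{m+1}+B_U$ and is invariant under translations along $g_{m+2}$.*
- **(H2)** *For each $j\le m$, at all points within distance $5\rho$ of $K_j$, $F$ agrees with a map $F_j$ determined measurably by $g_1,\dots,g_j$ and the $f_{i,l}$ with $i<j$.*
- **(H3)** *$\|F\|>2\epsilon$ on $K_m$.*

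*Then $Q_{\rm mon}(\epsilon,\rho)\ge mq$. If these maps $F$ are cocoercive, then $Q_{\rm coc}(\epsilon,\rho)\ge mq$.*

*Proof.* Let $N=mq$, and suppose that some method has budget less than $N$. Choose $\eta>0$ with $N\eta\le1/20$ and $(N+3)\eta R\le\min\{\rho,\delta\}$.

*The sets.* For $k=(j-1)q+l$ with $1\le l\le q$, write $j(k)=j$ and define
$$\lambda_k=1+(N+1-k)\eta,\qquad v_k=\lambda_k\bar\xi_j+Rf_{j,l},\qquad v^\pm=\bar\xi_{m+1}\pm Rg_{m+2}.$$
Let $S_k$ be the convex hull of $v_1,\dots,v_k$ and the ball of radius $\eta R$ about the origin in $U^\perp$. For $1\le k\le N$, put
$$C_k^\pm=\operatorname{conv}(S_k\cup\{v^\pm\})+B_U .$$
The points $v_k,v^\pm$ have norm at most $3R/2$, so $C_k^\pm$ has diameter at most $\sqrt{13}R\le D$. By (H1), it contains a zero of $F$. Take $x_0=0$, and let every oracle return the minimizer of least norm. Each pair $(F,C_k^\pm)$ is then an instance.

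*A simulated run.* Draw the frame uniformly at random, independently of the method's seed. Answer the evaluations requested after exactly $k-1$ oracle calls with $F_{j(k)}$. Answer the $k$-th call with the oracle of $S_k+B_U$. Abort if an $N$-th call is requested.

Let $c_k$ be the $U^\perp$-component of the $k$-th query, normalized to unit length. Put $c_k=0$ if that component vanishes or the call is never made. This vector is determined by the seed, by $g_1,\dots,g_{j(k)}$, and by the $f_{i,l}$ occurring in $v_1,\dots,v_{k-1}$. Call the other frame vectors *hidden at $k$*.

Conditionally on these data, each hidden vector $g$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Thus $\mathbb E\langle c_k,g\rangle^2\le1/(d-N)$. For large $d$, Markov's inequality and a union bound show that, with probability greater than $1/2$,
$$|\langle c_k,g\rangle|\le\frac{\eta^2}{20(m+1)}\quad\text{for all $k$ and all $g$ hidden at $k$.} \tag{13}$$
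By Fubini's theorem, the requirements of Definition 1(i) hold almost surely on all $2N$ instances at once. Fix a frame and a seed for which these requirements and (13) hold.

*The oracle answers are correct.* Suppose $c_k\ne0$. Let $v$ be $v^+$, $v^-$, or some $v_i$ with $i>k$. Then $v$ is the sum of $\lambda\bar\xi_{j(k)}$, where $1\le\lambda\le\lambda_k-\eta$, and a combination of hidden vectors. The absolute values of the coefficients in this combination sum to at most $2(m+1)R$. With $\gamma=\langle c_k,\bar\xi_{j(k)}\rangle$, (13) gives
$$\langle c_k,v\rangle\ge\lambda\gamma-\eta^2R/10,\qquad\langle c_k,v_k\rangle\le\lambda_k\gamma+\eta^2R/10 .$$
If $\gamma\le-\eta R/4$, then $\langle c_k,v\rangle>\langle c_k,v_k\rangle$. Otherwise $\langle c_k,v\rangle$ exceeds $-\eta R$, the minimum over the small ball. In both cases $\langle c_k,v\rangle>\min_{S_k}\langle c_k,\cdot\rangle$.

The simulated $k$-th answer is therefore the true answer for every $C_i^\pm$ with $i\ge k$. This also holds when $c_k=0$, by the least-norm rule.

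*The evaluations are correct.* Suppose all evaluations so far were answered with true values of $F$, and the method asks for $F(z)$ after exactly $k-1$ calls. The history is then the true one on both $(F,C_k^+)$ and $(F,C_k^-)$. Hence $z$ is within $\rho$ of two points
$$y^\pm=(1-\mu^\pm)s^\pm+\mu^\pm v^\pm+u^\pm,\qquad s^\pm\in S_k,\quad u^\pm\in B_U,\quad\mu^\pm\in[0,1].$$
It follows that
$$2\rho\ge\langle g_{m+2},y^+-y^-\rangle\ge(\mu^++\mu^-)R-2\eta R .$$
One of $\mu^\pm$ is thus at most $\rho/R+\eta$. The corresponding $y^\pm$ is within $3\rho+3\eta R$ of $S_k+B_U$. Every point of $S_k+B_U$ is within $N\eta R$ of $K_{j(k)}$, so
$$\operatorname{dist}(z,K_{j(k)})\le4\rho+(N+3)\eta R\le5\rho .$$
By (H2), this evaluation is also answered correctly.

By induction, the simulated run is the true run on $(F,C_N^+)$. Its output, produced after $k-1<N$ calls, belongs to both $C_k^+$ and $C_k^-$. The preceding estimate, with $y^+=y^-=\bar x$, gives $\operatorname{dist}(\bar x,K_m)\le(N+3)\eta R\le\delta$. By (H3), $\|F(\bar x)\|>2\epsilon-L\delta=\epsilon$.

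Averaged over frames, the failure probability exceeds $1/2$. It does so for some fixed frame, which contradicts Definition 1(ii). $\square$

### 5.2 Monotone equations

We use a planar map that vanishes near the origin but may take a large, almost tangential value farther away.

**Lemma 6.** *Let $\varrho>0$, and let $\zeta,\omega\in\mathbb R^2$ satisfy $\|\omega\|\le\|\zeta\|$ and $\langle\omega,\zeta\rangle\ge6\varrho\|\zeta\|>0$. There is a monotone $5$-Lipschitz map $P:\mathbb R^2\to\mathbb R^2$ that vanishes on the disc of radius $\varrho$ about the origin and satisfies $P(\zeta)=\omega$.*

*Proof.* By scaling, assume $\varrho=1$. Let $r$ be the polar radius, and let $\mathbf n,\mathbf t$ be the radial and tangential unit vectors. For $|\kappa|\le1$, define
$$P_0=\varphi(r)\mathbf n+\kappa\psi(r)\mathbf t,\qquad\varphi(r)=2\min\{(r-1)_+,3\},\quad\psi(r)=\min\{2(r-2)_+,r\}.$$
This map is continuous and piecewise smooth. In the basis $(\mathbf n,\mathbf t)$ its Jacobian is
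$$\begin{pmatrix}\varphi'&-\kappa\psi/r\\ \kappa\psi'&\varphi/r\end{pmatrix},$$
which has Frobenius norm less than $4$ and a nonnegative diagonal. Its symmetric part is positive semidefinite provided $4\varphi'\varphi/r\ge(\psi'-\psi/r)^2$. The right side vanishes for $r<2$ and for $r>4$. For $2<r<4$, the inequality reads $16(r-1)/r\ge16/r^2$, which holds. So $P_0$ is monotone and $4$-Lipschitz.

At the point $\zeta$, write $\omega=\omega_1\mathbf n+\kappa\|\zeta\|\mathbf t$. The hypotheses give $6\le\omega_1\le\|\zeta\|$ and $|\kappa|\le1$. With this $\kappa$, set
$$P=P_0+\frac{\omega_1-6}{\|\zeta\|-1}\,(r-1)_+\mathbf n .$$
The map $(r-1)_+\mathbf n$ is the identity minus the projection onto the unit disc, so it is monotone and $1$-Lipschitz. Its coefficient lies in $[0,1]$, and $P$ has all the required properties. $\square$

**Proposition 7.** *If $\rho>0$ and $\max\{\rho,\delta\}\le10^{-4}D$, then*
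$$Q_{\rm mon}(\epsilon,\rho)=\Omega\Big(\frac{D^2}{\rho^2}\ln\frac D{\max\{\rho,\delta\}}\Big).$$

*Proof.* Choose
$$q=\Big\lfloor\frac{R^2}{(160\rho)^2}\Big\rfloor,\qquad m=\Big\lfloor\log_2\frac D{2000\max\{\rho,\delta\}}\Big\rfloor,\qquad h_j=2^{-j}R,\qquad\sigma=\frac R{\sqrt q}.$$
Then $m\ge2$, the product $mq$ has the asserted order, and
$$160\rho\le\sigma\le250\rho,\qquad h_{m+1}\ge250\max\{\rho,\delta\}\ge\sigma .$$
Let $\bar f_j=q^{-1/2}\sum_lf_{j,l}$, a unit vector. For $1\le j\le m$, define a linear map $T_j:\mathbb R^n\to\mathbb R^2$ by
$$T_jx=\Big(\langle\bar f_j,w\rangle-\frac\sigma{h_j}\langle g_j,\xi\rangle-\mathbf 1_{\{j=m\}}\,t,\ \ \langle g_{j+1},\xi\rangle\Big).$$
Orthonormality gives $\|T_j\|\le\sqrt3$ and $\sum_j\|T_jx\|^2\le4\|x\|^2$. Put
$$\zeta_j=(-\sigma,h_{j+1}),\qquad\omega_j=(-h_{j+1},-\sigma/2)\ \ (j<m),\qquad\omega_m=(-h_{m+1},0).$$
Then $\|\omega_j\|\le\|\zeta_j\|\le\sqrt2h_{j+1}$ and $\langle\omega_j,\zeta_j\rangle\ge\sigma h_{j+1}/2\ge54\rho\|\zeta_j\|$. Let $P_j$ be given by Lemma 6 for $\zeta_j$, $\omega_j$ and $\varrho=9\rho$. Define
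$$G(x)=\Big(-h_{m+1},\,-\frac\sigma2g_1,\,u,\,-w\Big)+\sum_{j=1}^mT_j^\top P_j(T_jx),\qquad F=\frac L{21}G .$$
The first term of $G$ is affine, with a skew linear part of norm one. The sum is monotone and $20$-Lipschitz. Hence $F$ is monotone and $L$-Lipschitz.

*Verification of (H1).* Let $u_*=\sum_jh_{j+1}\bar f_j$, so that $\|u_*\|\le R$, and let $x_*=(0,\bar\xi_{m+1},0,u_*)$. Then $T_jx_*=\zeta_j$. Since $h_{j+1}=h_j/2$, the $X$-components of the vectors $T_j^\top\omega_j$ telescope, and
$$\sum_jT_j^\top\omega_j=\Big(h_{m+1},\,\frac\sigma2g_1,\,-u_*,\,0\Big).$$
Thus $G(x_*)=0$. Invariance along $g_{m+2}$ is immediate.

*Verification of (H2).* We have $\langle\bar f_j,Rf_{j,l}\rangle=\sigma$, so $T_j(\bar\xi_j+Rf_{j,l})=0$. Also, $T_i$ vanishes on $U$ and at $\bar\xi_k+Rf_{k,l}$ whenever $k<i$. It follows that $T_i=0$ on $K_j$ for every $i\ge j$.

Within distance $5\rho$ of $K_j$, we therefore have $\|T_ix\|\le9\rho$ and $P_i(T_ix)=0$ for these $i$. Deleting the terms with $i\ge j$ from the sum gives the required $F_j$.

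*Verification of (H3).* Only the $m$-th term of the sum can have a nonzero first coordinate, and that term vanishes on $K_m$. Hence $\|F\|\ge Lh_{m+1}/21>2\epsilon$ on $K_m$.

Lemma 5 completes the proof. $\square$

### 5.3 Cocoercive equations

The next construction combines a chain of maxima, in the spirit of [13], with the sparsity estimate behind the lower bounds of [9, 12]. Using the increments of the running maximum, in place of a subgradient, makes the operator cocoercive.

**Proposition 8.** *If $\rho\in(0,\infty]$ and $\delta\le10^{-4}D$, then*
$$Q_{\rm coc}(\epsilon,\rho)=\Omega\Big(\frac{D^2}{\delta^2}\min\Big\{1+\frac\delta\rho,\ \frac{D^2}{\delta^2}\Big\}\Big).$$

*Proof.* Choose
$$h=25\delta,\qquad q=\lfloor R^2/h^2\rfloor,\qquad m=\min\{q,\,1+\lfloor h/(20\rho)\rfloor\},$$
with $h_1=\dots=h_m=h$ and $h_{m+1}=0$. Then $\sum_i h_i^2\le R^2$, and $mq$ has the asserted order. Put $\gamma_1=0$ and $\gamma_i=10\rho(i-1)$ for $2\le i\le m$, so that $\gamma_m\le h/2$. Define
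$$\phi_i(x)=h-\gamma_i+t-\langle g_i,\xi\rangle+\|w_i\|,$$
$$H_0=0,\qquad H_i=\max\{H_{i-1},\phi_i\},\qquad p_i=H_i-H_{i-1},$$
and set
$$G(x)=\Big(H_m,\,-\sum_{i=1}^mp_ig_i,\,w,\,0\Big),\qquad F=\frac L6G .$$

*Cocoercivity.* At every point, $p_i\ge0$, $H_i-\phi_i\ge0$ and $p_i(H_i-\phi_i)=0$. For any two points this implies $\Delta p_i\,\Delta\phi_i\ge\Delta p_i\,\Delta H_i$. Summing over $i$ gives
$$\sum_i\Delta p_i\,\Delta\phi_i\ge\sum_i\Delta p_i\,\Delta H_i=\tfrac12(\Delta H_m)^2+\tfrac12\|\Delta p\|^2 .$$
Since $H_m=\sum_ip_i$,
$$\begin{aligned}\langle\Delta G,\Delta x\rangle&=\sum_i\Delta p_i\big(\Delta\phi_i-\Delta\|w_i\|\big)+\|\Delta w\|^2\\&\ge\tfrac12(\Delta H_m)^2+\tfrac12\|\Delta p\|^2-\|\Delta p\|\|\Delta w\|+\|\Delta w\|^2\ \ge\ \tfrac16\|\Delta G\|^2 .\end{aligned}$$
The last step uses $\|\Delta p\|\|\Delta w\|\le\frac13\|\Delta p\|^2+\frac34\|\Delta w\|^2$. Thus $F$ is cocoercive.

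*Verification of (H1).* At $\bar\xi_{m+1}$ we have $w=0$ and $\phi_i=-\gamma_i\le0$ for all $i$, so $G=0$. Invariance along $g_{m+2}$ is immediate.

*Verification of (H2).* Let $x\in K_j$, and let $\mu$ be the total weight of the points $\bar\xi_j+Rf_{j,l}$ in a representation of $x$. Then $\langle g_j,\xi\rangle=\mu h$ and $\|w_j\|\ge\mu R/\sqrt q\ge\mu h$. Hence
$$\phi_j(x)\ge h-\gamma_j,\qquad\phi_i(x)=h-\gamma_i\quad(i>j). \tag{14}$$
For $i>j$, the function $\phi_j-\phi_i$ is $2$-Lipschitz, and by (14) it is at least $10\rho$ on $K_j$. It is therefore nonnegative within distance $5\rho$ of $K_j$. At such points $H_m=H_j$ and $p_i=0$ for $i>j$. Replacing $m$ by $j$ in the formula for $G$ gives the required $F_j$.

*Verification of (H3).* By (14), $H_m\ge\phi_m\ge h/2$ on $K_m$. So $\|F\|\ge Lh/12>2\epsilon$ there.

Lemma 5 completes the proof. $\square$

### 5.4 The complexity of the problem

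**Theorem 9.** *Let $0<\delta=\epsilon/L\le10^{-4}D$. In the model of Definition 1, for every $\rho\in(0,\infty]$,*
$$Q_{\rm mon}(\epsilon,\rho)=\Theta\Big(\frac{D^2}{\delta^2}+\frac{D^2}{\rho^2}\ln\frac D\delta\Big),\qquad Q_{\rm coc}(\epsilon,\rho)=\Theta\Big(\min\Big\{\frac{D^2}{\delta^2}+\frac{D^2}{\delta\rho},\ \frac{D^4}{\delta^4}\Big\}\Big).$$
*Moreover, $Q_{\rm mon}(\epsilon,0)=\infty$ and $Q_{\rm coc}(\epsilon,0)=\Theta(D^4/\delta^4)$. All finite upper bounds are attained by deterministic methods whose number of evaluations of $F$ is at most of the same order.*

*Proof.* The upper bounds are (10)–(12), and the lower bound for $Q_{\rm coc}$ is Proposition 8. In particular, $Q_{\rm mon}\ge Q_{\rm coc}=\Omega(D^2/\delta^2)$.

It remains to account for the second term of $Q_{\rm mon}$. For $\rho\le\delta$, it is given by Proposition 7. For $\delta<\rho\le10^{-4}D$, combine that proposition with
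$$\frac{D^2}{\rho^2}\ln\frac D\delta\le\frac{D^2}{\rho^2}\ln\frac D\rho+\frac{D^2}{\delta^2}.$$
For $\rho>10^{-4}D$, the second term is $O(D^2/\delta^2)$.

Finally, a $0$-local method is $\rho$-local for every $\rho>0$. Letting $\rho\downarrow0$ in the lower bounds proves the assertions for $\rho=0$. $\square$

## 6 Final remarks

Theorem 9 identifies when approximate projections are the right tool for (1). They are optimal for cocoercive equations when $\rho=O(\delta^3/D^2)$. For wider margins, and for general Lipschitz monotone equations with any positive margin, Framework 1 attains the optimal order without inner iterations.

The dependence on $\rho$ disappears when $F$ is the gradient of a convex function $f$. In that case $\|F(x)\|^2\le2L(f(x)-f(x_*))$, so the classical CondG method needs only $O(D^2/\delta^2)$ calls with feasible evaluations.

Our lower bounds count linear subproblems only, and they use a dimension that grows polynomially with $D/\min\{\rho,\delta\}$. The framework requires bounds $L$ and $D$, and its constants were chosen to keep the proofs short. We make no claim about its numerical performance, or about the merely continuous operators also covered by [5].
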